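\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sj}{\mathbb{S}_j}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\lo}{\underline{a}_j}
\newcommand{\hi}{\overline{a}_j}
\newcommand{\ER}{\mathtt{ER}}

\begin{document}
\title{Optimal Auctions for Mobile Edge Caching:\\
A One-Deviation Proof for Regular Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service provider with a limited cache has to decide what to store, and what to charge, without knowing its users' valuations. Cao, Zhang and Poor showed that, for a fixed delivery quality and independent valuations with regular positive densities, expected revenue is maximized by caching a content of largest virtual welfare, when that welfare is positive, and charging threshold prices. We give a short, self-contained proof of this theorem, with ties broken consistently. Optimality is proved against all Bayesian incentive compatible and interim individually rational mechanisms. The usual proofs first derive a payment formula for every such mechanism. We instead test the mechanism against one misreporting rule per user, which rescales her quantile by a constant $\lambda<1$. With $n$ users, this shows directly that no mechanism earns more than $\lambda^{-n}$ times the revenue of the proposed one. The proof needs no envelope formula, no revenue equivalence, and no limit under an integral sign.
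\end{abstract}

\begin{IEEEkeywords}
Content caching, incentive compatibility, optimal auction, virtual valuation
\end{IEEEkeywords}

\section{Introduction}

Storing popular contents at the edge of a wireless network shortens delays and relieves the backhaul. Cache space is scarce, however, and the value of a cached content is known only to the users who request it. A service provider (SP) who wants to profit from its cache therefore faces a mechanism design problem.

Cao, Zhang and Poor \cite{czp} solved this problem for independent, regular user types. Their main result \cite[Theorem 1]{czp} identifies a revenue-maximizing auction for each fixed delivery quality. Following Myerson \cite{myerson}, they characterize the feasible mechanisms by a monotonicity condition and an envelope formula. They then rewrite the revenue by exchanging integrals, and optimize the payments and the allocation in turn.

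Most of that effort goes into describing the competing mechanisms, although an upper bound on their revenue is all that optimality requires. In this paper we obtain the bound directly. Our proof has two parts.
\begin{itemize}
\item We pair each type with a higher one, and ask only that the higher type should not gain by imitating the lower. Together with individual rationality and regularity, this bounds the revenue by the expected maximum virtual welfare of the higher types. Their joint density is at most $\lambda^{-n}$ times the true one, where $\lambda<1$ is arbitrary. This part is the contribution of the paper.
\item The mechanism of \cite{czp} attains the bound, because it presents each user with a posted price. This part is a standard argument, and we give it in full.
\end{itemize}
The only fact from calculus that we use is the tail-integral formula for a mean, and it is applied to the type distributions alone. Densities need not be continuous. Unbounded types of finite mean are allowed, which covers the exponential types simulated in \cite{czp}.

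\subsection{Related Work}

Virtual valuations and threshold payments come from \cite{myerson}. In \cite{br}, Bulow and Roberts interpreted the virtual valuation as a marginal revenue with respect to the probability of sale. Our identity \eqref{price} and Lemma \ref{pair}(ii) express that interpretation.

The shortest earlier route known to us is the textbook proof of Myerson's theorem \cite{krishna,borgers}, which adapts readily to caching. It shows that interim utility is convex, identifies its derivative almost everywhere, recovers the utility by absolute continuity, and exchanges two integrals. In \cite{ah}, Apt and Heering examined the real analysis behind the payment formula. They proved its uniqueness without Lebesgue integration, using a theorem of Goldowski and Tonelli in the general case. Duality proofs were given by Cai \emph{et al.} \cite{cdw} and by Giannakopoulos and Hahn \cite{gh}. These treat finite type spaces, so continuous types require a further approximation argument.

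Bounding revenue through a few incentive constraints is also an established idea. The sufficiency of downward constraints was studied by Moore \cite{moore} and by Kr\"ahmer and Strausz \cite{ks}, and recently by Berzack \emph{et al.} \cite{bot}, who use a one-sided envelope theorem. In \cite{bbc}, Balseiro \emph{et al.} retained the constraints along a single misreporting path to study approximate incentive compatibility.

The closest precedent is the profit bound of Brooks and Du \cite{bd} for common-value auctions. As we recall their argument, it bounds the bidders' rents by shifting exponential signals down by a constant, and then passes to a derivative as the shift vanishes. In the coordinate $-\log(1-F_j(t_j))$ our misreport is exactly such a shift, so we claim no credit for that device. What we add is the way it is completed. We keep the shift finite, use regularity to evaluate virtual welfare at the higher types, and apply the same change of measure a second time. This removes the passage to a derivative.

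Section II sets up the problem, Section III proves the theorem, and Section IV concludes.

\section{System Model and Problem Formulation}

\subsection{System Model}

We use the model of \cite{czp}, with $m$ contents and $n$ users. User $j$ is interested in the contents in $\Sj\subset\{1,\dots,m\}$, and $\Omega_i=\{j:i\in\Sj\}$ is the audience of content $i$. The delivery quality $\theta>0$ is fixed. A unit of content $i$ costs the SP $r_i$ to acquire and $|\Omega_i|h(\theta)$ to deliver.

The private types $t_1,\dots,t_n$ are independent. Type $t_j$ has distribution function $F_j$ and a positive density $f_j$ on $\T_j=[\lo,\hi]$. We also admit $\T_j=[\lo,\infty)$, with $\hi=\infty$, if $t_j$ has finite mean. Write $G_j=1-F_j$ and $\T=\T_1\times\cdots\times\T_n$. The symbol $\E$ denotes expectation over $\bt=(t_1,\dots,t_n)$.

\subsection{Problem Formulation}

A mechanism $\langle\bp,\bx\rangle$ maps reports $\bt\in\T$ to cache fractions $p_i(\bt)$ and payments $x_j(\bt)$. As is implicit in \cite{czp}, these functions are measurable, and each $x_j$ is integrable, both over $\bt$ and over the other users' types $\bt_{-j}$ for each fixed report of user $j$. The fraction useful to user $j$ and the cost to the SP are
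\[
q_j(\bt)=\sum_{i\in\Sj}p_i(\bt),\qquad
C(\bt)=\sum_{i=1}^m p_i(\bt)\big[r_i+|\Omega_i|h(\theta)\big].
\]
If user $j$ has type $t_j$ and reports $\tau_j$, while the others are truthful, her interim utility is
\[
v_j(\tau_j,t_j)=\E_{\bt_{-j}}\big[\theta t_jq_j(\tau_j,\bt_{-j})-x_j(\tau_j,\bt_{-j})\big].
\]
Put $\widetilde v_j(t_j)=v_j(t_j,t_j)$. The SP maximizes expected revenue under fraction feasibility (FF), incentive compatibility (IC) and individual rationality (IR), each imposed for all indices, types and reports:
\begin{equation}\label{problem}
\begin{aligned}
&\text{Maximize}_{\bp,\bx}\quad \ER=\E\Big[\sum_{j=1}^n x_j(\bt)-C(\bt)\Big]\\
&\text{subject to}\quad
\begin{cases}
\text{FF:}&p_i(\bt)\ge0,\quad \sum_{i=1}^m p_i(\bt)\le1,\\
\text{IC:}&\widetilde v_j(t_j)\ge v_j(\tau_j,t_j),\\
\text{IR:}&\widetilde v_j(t_j)\ge0.
\end{cases}
\end{aligned}
\end{equation}

\begin{defi}
The \emph{virtual valuation} of user $j$ is $c_j(t_j)=t_j-G_j(t_j)/f_j(t_j)$. We call problem \eqref{problem} \emph{regular} when every $c_j$ is nondecreasing.
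\end{defi}

\section{Optimal Auction Design}

Regularity is assumed throughout this section. We bound the revenue of every feasible mechanism (Proposition \ref{upper}) and show that the bound is attained (Proposition \ref{attain}). Theorem \ref{main} records the result.

Give each content its virtual welfare as a \emph{score}, and let the index $0$ stand for an empty cache:
\[
w_0(\bt)=0,\qquad
w_i(\bt)=\sum_{j\in\Omega_i}\big[\theta c_j(t_j)-h(\theta)\big]-r_i,\qquad
W(\bt)=\max_{0\le i\le m}w_i(\bt)\ge0.
\]
Grouping terms by content and using FF, we have for all $\bs,\bt\in\T$
\begin{equation}\label{score}
\sum_{j=1}^n\theta c_j(s_j)q_j(\bt)-C(\bt)=\sum_{i=1}^m p_i(\bt)w_i(\bs)\le W(\bs).
\end{equation}
For $\xi\in\T_j$, the tail-integral formula $\int_\xi^{\hi}G_j(s)\,ds=\E\max\{t_j-\xi,0\}$ gives
\begin{equation}\label{price}
\int_\xi^{\hi}c_j(s)f_j(s)\,ds=\int_\xi^{\hi}\big[sf_j(s)-G_j(s)\big]\,ds=\xi G_j(\xi).
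\end{equation}
The same formula at $\xi=\lo$ shows that $G_j(t_j)/f_j(t_j)$ has finite mean. Hence $c_j(t_j)$ and $W(\bt)$ are integrable.

\subsection{An Upper Bound on the Expected Revenue}

Fix $\lambda\in(0,1)$. Since $G_j$ decreases continuously and strictly from $1$ to $0$, each type $t_j$ has a unique partner $\hat t_j\ge t_j$ in $\T_j$ with
\[
G_j(\hat t_j)=\lambda G_j(t_j).
\]
For example, a uniform type has $\hat t_j=\lambda t_j+(1-\lambda)\hi$. Write $\hat{\bt}=(\hat t_1,\dots,\hat t_n)$.

\begin{lem}\label{pair}
(i) If a measurable $g\ge0$ depends on only $d$ coordinates, then $\lambda^d\,\E g(\hat{\bt})\le\E g(\bt)$.

(ii) Almost surely, $t_j-\lambda\hat t_j\le(1-\lambda)c_j(\hat t_j)$.
\end{lem}
\begin{proof}
(i) The quantiles $G_j(t_j)$ are independent and uniform on $[0,1]$. Regard $g$ as a function of $d$ quantiles. The left side is its integral over $[0,\lambda]^d$, and the right side is its integral over $[0,1]^d$.

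(ii) By \eqref{price} and the monotonicity of $c_j$,
\[
t_jG_j(t_j)-\hat t_jG_j(\hat t_j)=\int_{t_j}^{\hat t_j}c_j(s)f_j(s)\,ds
\le c_j(\hat t_j)\big[G_j(t_j)-G_j(\hat t_j)\big].
\]
Divide by $G_j(t_j)$, which is almost surely positive.
\end{proof}

\begin{prop}\label{upper}
Every mechanism satisfying FF, IC and IR has $\ER\le\E W(\bt)$.
\end{prop}
\begin{proof}
Lemma \ref{pair}(i) shows that $\hat t_j$ and $c_j(\hat t_j)$ are integrable. For each user $j$,
\begin{equation}\label{chain}
\E\big[\theta t_jq_j(\bt)-x_j(\bt)\big]
=\E\widetilde v_j(t_j)
\overset{\text{(a)}}{\ge}\lambda\,\E\widetilde v_j(\hat t_j)
\overset{\text{(b)}}{\ge}\lambda\,\E\big[\theta\hat t_jq_j(\bt)-x_j(\bt)\big].
\end{equation}
Here (a) is Lemma \ref{pair}(i) for $\widetilde v_j$, which is nonnegative by IR, and (b) is IC for type $\hat t_j$ reporting $t_j$. Rearranging, and using Lemma \ref{pair}(ii) with $q_j\ge0$, we get
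\[
\E x_j(\bt)\le\E\Big[\theta\,\frac{t_j-\lambda\hat t_j}{1-\lambda}\,q_j(\bt)\Big]
\le\E\big[\theta c_j(\hat t_j)q_j(\bt)\big].
\]
Sum over $j$ and subtract $\E C(\bt)$. Then \eqref{score} with $\bs=\hat{\bt}$, followed by Lemma \ref{pair}(i) for $W$, yields
\[
\ER\le\E W(\hat{\bt})\le\lambda^{-n}\,\E W(\bt).
\]
This holds for every $\lambda\in(0,1)$, which proves the claim.
\end{proof}

\subsection{The Optimal Mechanism}

Choose measurably an index $k(\bt)\in\{0,\dots,m\}$ of largest score. Unless all $c_j$ are strictly increasing, we require ties to be broken \emph{consistently}, meaning that equal score vectors lead to the same index. Taking the least maximizing index is one such rule. Set
\begin{equation}\label{mechanism}
p_i^*(\bt)=\mathbf{1}\{k(\bt)=i\},\qquad
x_j^*(\bt)=\theta t_jq_j^*(\bt)-\theta\int_{\lo}^{t_j}q_j^*(\tau_j,\bt_{-j})\,d\tau_j,
\end{equation}
where $q_j^*=\sum_{i\in\Sj}p_i^*$. When ties with the index $0$ are resolved in its favor, this is the mechanism of \cite{czp}.

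\begin{prop}\label{attain}
The mechanism $\langle\bp^*,\bx^*\rangle$ satisfies FF, IC and IR, and has $\ER=\E W(\bt)$.
\end{prop}
\begin{proof}
FF is clear, and the payments are integrable because $|x_j^*(\bt)|\le\theta(|t_j|+t_j-\lo)$.

Fix $j$ and $\bt_{-j}$. Raising the report of user $j$ adds the same $\delta\ge0$ to all scores indexed by $\Sj$ and leaves the other scores unchanged. If $\delta=0$, the chosen index stays the same by consistency. If $\delta>0$, a previously chosen index in $\Sj$ now strictly beats every index outside $\Sj$. Hence $q_j^*(\cdot,\bt_{-j})$ is nondecreasing, with values in $\{0,1\}$.

Suppose that it is not identically zero, and let $\xi\in\T_j$ be the infimum of the reports at which it equals $1$. The integral in \eqref{mechanism} is $\max\{t_j-\xi,0\}=(t_j-\xi)q_j^*(\bt)$, so
\begin{equation}\label{posted}
x_j^*(\bt)=\theta\xi\,q_j^*(\bt).
\end{equation}
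Every report thus gives type $t_j$ either $\theta(t_j-\xi)$ or $0$, and the truthful report gives the larger of the two. Moreover, by \eqref{price},
\[
\E\big[x_j^*(\bt)\mid\bt_{-j}\big]=\theta\xi G_j(\xi)
=\E\big[\theta c_j(t_j)q_j^*(\bt)\mid\bt_{-j}\big].
\]
If instead $q_j^*(\cdot,\bt_{-j})$ is identically zero, every report gives utility $0$ and both conditional expectations vanish.

Averaging over $\bt_{-j}$ gives IC, IR and $\E x_j^*(\bt)=\E[\theta c_j(t_j)q_j^*(\bt)]$. Finally, for $\bp=\bp^*$ and $\bs=\bt$, relation \eqref{score} is an equality. Therefore $\ER=\E W(\bt)$.
\end{proof}

The two propositions prove the theorem of Cao, Zhang and Poor.

\begin{thm}[{\cite[Theorem 1]{czp}}]\label{main}
In the model of Section II, fix $\theta>0$ and let problem \eqref{problem} be regular. Then the mechanism \eqref{mechanism}, with ties broken as above, maximizes the expected revenue among all mechanisms satisfying FF, IC and IR. The optimal value is $\E W(\bt)$.
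\end{thm}

\begin{rem}
The incentive constraints of a competing mechanism enter only in the single line \eqref{chain}. We never show that its interim allocation is monotone, that its interim utility is convex or even continuous, or that its allocation determines its interim payments. Nor do we compare its revenue with its own virtual welfare, since \eqref{score} is applied with the allocation at $\bt$ and the scores at $\hat{\bt}$. Thus Lemmas 1 and 2 of \cite{czp} and their textbook counterparts are bypassed rather than reproved. The only limit taken is $\lambda^{-n}\to1$.
\end{rem}

\begin{rem}
The statement in \cite{czp} leaves ties between contents unspecified. Some convention is necessary when virtual valuations have flat parts. Take $m=n=2$, $\Sj=\{j\}$, $\theta=1$ and zero costs. Let $G_j(s)=1/(s-1)$ on $[2,3]$ and $G_j(s)=(5-s)/4$ on $[3,5]$, so that $c_j(s)=\max\{1,2s-5\}$. Suppose that ties went to the lower report. Under the payments in \eqref{mechanism}, type $3$ would obtain $\int_2^3(G_j(s)-\frac12)\,ds=\ln2-\frac12$ by telling the truth, and $\frac12$ by reporting $2$. So IC would fail.
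\end{rem}

\section{Conclusion}

We have reproved the optimality of the caching auction of \cite{czp} for independent regular types and a fixed delivery quality. One change of measure, applied first to each user's utility and then to the largest score, replaces the characterization of incentive compatible mechanisms. The proof also gives the payments in the explicit form \eqref{posted} and the optimal revenue $\E W(\bt)$. The latter is the starting point of the separate large-population choice of $\theta$ in \cite[Theorem 2]{czp}, which we have not revisited.

\begin{thebibliography}{99}
\bibitem{czp} X. Cao, J. Zhang, and H. V. Poor, ``Mobile edge caching: An optimal auction approach,'' arXiv:1712.03336, 2017.
\bibitem{myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1, pp.~58--73, 1981.
\bibitem{br} J. Bulow and J. Roberts, ``The simple economics of optimal auctions,'' \emph{Journal of Political Economy}, vol.~97, no.~5, pp.~1060--1090, 1989.
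\bibitem{krishna} V. Krishna, \emph{Auction Theory}, 2nd ed. Academic Press, 2009, ch.~5.
\bibitem{borgers} T. B\"orgers, \emph{An Introduction to the Theory of Mechanism Design}. Oxford University Press, 2015, chs.~2--3.
\bibitem{ah} K. R. Apt and J. Heering, ``Characterization of incentive compatible single-parameter mechanisms revisited,'' arXiv:2212.02344, 2022.
\bibitem{cdw} Y. Cai, N. R. Devanur, and S. M. Weinberg, ``A duality-based unified approach to Bayesian mechanism design,'' in \emph{Proc. STOC}, 2016; full version arXiv:1812.01577.
\bibitem{gh} Y. Giannakopoulos and J. Hahn, ``Discrete single-parameter optimal auction design,'' arXiv:2406.08125, 2024.
\bibitem{moore} J. Moore, ``Global incentive constraints in auction design,'' \emph{Econometrica}, vol.~52, no.~6, pp.~1523--1535, 1984.
\bibitem{ks} D. Kr\"ahmer and R. Strausz, ``Unidirectional incentive compatibility,'' CRC TR 224 Discussion Paper No.~524, 2024.
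\bibitem{bot} B. Berzack, R. Oshman, and I. Talgam-Cohen, ``Optimal auction design for constrained buyers,'' arXiv:2606.30776, 2026.
\bibitem{bbc} S. R. Balseiro, O. Besbes, and F. Castro, ``Mechanism design under approximate incentive compatibility,'' arXiv:2103.03403, 2021.
\bibitem{bd} B. Brooks and S. Du, ``Optimal auction design with common values: An informationally robust approach,'' \emph{Econometrica}, vol.~89, no.~3, pp.~1313--1360, 2021.
\end{thebibliography}

\end{document}
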